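# A short proof of the maximum principle for mixed constraints under an interiority hypothesis

Claude

*Autonomous unpublished manuscript*

We give a short proof of the maximum principle of de Pinho, Vinter and Zheng for optimal control problems with mixed equality constraints. The dynamics are Lipschitz in the state, the constraint is continuously differentiable in the state, the generalized velocity sets are convex, and an interiority hypothesis takes the place of a rank condition. The published statement omits an integrability assumption and is false without it. We therefore assume that interiority is achieved by controls whose velocities have an integrable bound, and we show that no nonintegrable bound suffices. The proof uses a quadratic penalty and the classical Euler equation. It invokes no earlier maximum principle.

*Keywords:* optimal control; maximum principle; mixed constraints; penalty method.

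## 1. Introduction

We study the problem

$$
(P)\qquad
\begin{cases}
\text{Minimize } h(x(0),x(T))\ \text{ subject to}\\
\dot x(t)=f(t,x(t),u(t)) & \text{a.e. } t\in[0,T],\\
0=b(t,x(t),u(t)) & \text{a.e. } t\in[0,T],\\
u(t)\in U(t) & \text{a.e. } t\in[0,T],\\
(x(0),x(T))\in C.
\end{cases}
$$

The state lies in $\mathbb R^n$, the control in $\mathbb R^m$, and $b$ takes values in $\mathbb R^k$. A *control function* is a measurable selection of $U$. A *feasible process* is a pair $(x,u)$, with $x$ absolutely continuous and $u$ a control function, that satisfies all the constraints. Throughout, $(\bar x,\bar u)$ is a feasible process of least cost.

The aim is a maximum principle in which the Hamiltonian $p\cdot f+q\cdot b$ is maximized over the whole of $U(t)$. Classical multiplier rules for $(P)$ require $\nabla_u b$ to have full rank. Schwarzkopf (1976) proposed instead the interiority condition

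$$\delta B\subset b(t,\bar x(t),U(t)),\tag{1.1}$$

and Devdariani & Ledyaev (1999) obtained a related result for free endpoint problems. De Pinho, Vinter & Zheng (2001), cited below as DVZ, stated a maximum principle for nonsmooth data and general endpoint constraints, assuming (1.1) and convexity of the sets $(f,b)(t,x,U(t))$. Their Theorem 3.1 is the subject of this paper.

That theorem needs a correction. Condition (1.1) does not limit the velocities of the controls that cover $\delta B$, and Examples 1 and 2 below satisfy all the printed hypotheses while violating the conclusion. We require these velocities to have an integrable bound, and then prove all the conclusions of DVZ unchanged. The requirement follows from the printed hypotheses for autonomous problems, and it holds whenever the last step of the original proof is valid.

DVZ eliminate the constraint by a nonsmooth correction built from $M$-matrices. They then apply the Euler–Lagrange inclusion of de Pinho & Vinter (1995), estimate generalized Jacobians, pass to a limit over finite families of controls, and finish with a truncation argument. Later work on nonsmooth mixed constraints (Clarke & de Pinho, 2010; Li & Ye, 2017) rests on necessary conditions for differential inclusions, as developed in Clarke (2005). The closest later result is the extension of Schwarzkopf's rule by Clarke, Ledyaev & de Pinho (2011), which as I recall it also rests on that theory. I have not been able to consult its text, and I claim no priority for the corrected statement.

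The proof given here needs none of this machinery, because it never solves the constraint. The differential equation and the constraint are penalized together, and $(p,q)$ is the scaled residual. The residual automatically has a sign that turns interiority into a bound for $q$ in terms of $p$; see (4.9). With that bound, the Euler equations of the penalized problems pass to the limit.

The individual devices are known. Quadratic penalization of the dynamics is due to Balakrishnan (1968). Penalty proofs of multiplier rules were given by McShane (1973) and, with relaxed controls, by Berkovitz (1976). Mollification of Lipschitz data goes back to Warga (1975), and finite families of controls are used in Clarke (1983) and in DVZ. For mixed constraints under other qualifications, see the penalty approach of de Pinho, Ferreira & Smirnov (2024) and the sequential conditions of Moreira & de Oliveira (2026).

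## 2. Preliminaries

We write $B$ for the closed Euclidean unit ball and $\pi x:=(x(0),x(T))$ for the endpoints of an arc. The symbols $N_C$ and $\partial$ denote the limiting normal cone and the limiting subdifferential.

Apart from standard real and functional analysis, three facts are used. The first is the measurable projection and selection theorem (Castaing & Valadier, 1977, Chapter III).

**Lemma 2.1.** *Let $\Gamma\subset[0,T]\times\mathbb R^m$ be $\mathcal L\times\mathcal B$ measurable. The set of $t$ for which the section $\Gamma(t)$ is nonempty is Lebesgue measurable, and on this set there is a measurable function $u$ with $u(t)\in\Gamma(t)$.*

The second is basic finite-dimensional subdifferential calculus (Vinter, 2000, Chapters 4 and 5).

**Lemma 2.2.** *Let $\varphi$ be Lipschitz near $z$, and let $C$ be a closed set containing $z$.*

(a) *If $\psi$ is $C^1$ near $z$, and $z$ locally minimizes $\varphi+\psi$ over $C$, then $-\nabla\psi(z)\in\partial\varphi(z)+N_C(z)$.*

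(b) *Near $z$, the multifunction $\partial\varphi$ is bounded, and $\partial\varphi$ and $N_C$ have closed graphs.*

(c) *A vector $\xi$ belongs to $\operatorname{co}\partial\varphi(z)$ if and only if, for every $d$,*

$$\xi\cdot d\le\varphi^\circ(z;d):=\limsup_{y\to z,\ s\downarrow0}\frac{\varphi(y+sd)-\varphi(y)}{s}.$$

The third is a familiar consequence of Mazur's theorem.

**Lemma 2.3.** *Let $w_i$ be uniformly bounded vector-valued functions converging weakly in $L^2$ to $w$. Suppose that, for almost every $t$, all cluster points of $\{w_i(t)\}$ lie in a closed convex set $\Sigma(t)$. Then $w(t)\in\Sigma(t)$ a.e.*

*Proof.* We have $\operatorname{dist}(w_i(t),\Sigma(t))\to0$ a.e. By Mazur's theorem, suitable convex combinations of the tails $\{w_i,w_{i+1},\dots\}$ converge to $w$ a.e. The distance to $\Sigma(t)$ is convex and continuous, so it vanishes at $w(t)$. ∎

## 3. Main results

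The hypotheses of DVZ are the following, for some $\epsilon>0$.

- **H1.** For each $x$, the functions $f(\cdot,x,\cdot)$ and $b(\cdot,x,\cdot)$ are $\mathcal L\times\mathcal B$ measurable.
- **H2.** For some $K_f\in L^1$, almost every $t$ and all $u\in U(t)$, the function $f(t,\cdot,u)$ is $K_f(t)$-Lipschitz on $\bar x(t)+\epsilon B$.
- **H3.** For some constant $K_b>0$, almost every $t$ and all $u\in U(t)$, the function $b(t,\cdot,u)$ is $C^1$ and $K_b$-Lipschitz on $\bar x(t)+\epsilon B$.
- **H4.** For some $\delta>0$, inclusion (1.1) holds a.e.
- **H5.** The function $h$ is Lipschitz near $\pi\bar x$, and $C$ is closed.
- **H6.** The graph of $U$ is a Borel set.
- **H7.** The set $(f,b)(t,x,U(t))$ is convex for almost every $t$ and all $x\in\bar x(t)+\epsilon B$.

We use H4 in the following corrected form.

- **H4\*.** For some $\delta>0$, some nonnegative $c\in L^1$ and almost every $t$,

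$$\delta B\subset\{b(t,\bar x(t),u):\ u\in U(t),\ |f(t,\bar x(t),u)|\le c(t)\}.\tag{3.1}$$

Put $H(t,x,p,q,u):=p\cdot f(t,x,u)+q\cdot b(t,x,u)$.

**Theorem 3.1 (Maximum Principle).** *Let $(\bar x,\bar u)$ be a minimizer for $(P)$, and assume H1–H3, H4\* and H5–H7. Then there are an absolutely continuous $p:[0,T]\to\mathbb R^n$, a function $q\in L^1([0,T];\mathbb R^k)$ and a number $\lambda\ge0$ such that*

(i) $\|p\|_\infty+\lambda=1$;

(ii) $-\dot p(t)\in\operatorname{co}\partial_xH(t,\bar x(t),p(t),q(t),\bar u(t))$ *a.e.;*

(iii) $H(t,\bar x(t),p(t),q(t),\bar u(t))=\max_{u\in U(t)}H(t,\bar x(t),p(t),q(t),u)$ *a.e.;*

(iv) $(p(0),-p(T))\in\lambda\,\partial h(\pi\bar x)+N_C(\pi\bar x)$.

Two examples show that H4 cannot replace H4\*. In both, $n=m=k=T=1$ and $U(t)=[-1,1]$, and H1–H7 hold with $\delta=1$.

**Example 1.** Let $c:[0,1]\to[0,\infty)$ be *any* measurable function that is not integrable. Take

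$$f=c(t)u,\qquad b=u,\qquad h=x(1),\qquad C=\{0\}\times\mathbb R .$$

Inclusion (3.1) holds with this $c$. The only feasible process is $(0,0)$, so it is the minimizer. Conditions (i), (ii) and (iv) force $p\equiv-\frac12$. Then (iii) forces $q=c/2$, which is not in $L^1$. Thus the theorem fails for every nonintegrable bound in (3.1).

**Example 2.** Allowing $q$ to be merely measurable does not rescue the printed statement. Take

$$f=u/t\quad(t>0),\qquad b=x+u,\qquad h=x(0),\qquad C=\mathbb R^2 .$$

A feasible arc satisfies $\frac{d}{dt}(tx)=0$, so $(0,0)$ is again the only feasible process. Condition (iii) gives $q=-p/t$, and (ii) becomes $\dot p=p/t$. Hence $p(t)=t\,p(1)$. By (iv), $p(1)=0$ and $\lambda=p(0)=0$, contradicting (i).

**Remark.** Under H1–H7, hypothesis H4\* holds in each of the following cases.

(a) *The function $|f(t,\bar x(t),u)|$ has an integrable bound independent of $u\in U(t)$.* DVZ assume this in Steps 1–4 of their proof.

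(b) *Step 5 of their proof is valid.* That step retains only controls with $|f(t,\bar x(t),u)-\dot{\bar x}(t)|\le1$ and $|b(t,\bar x(t),u)|\le 1$, convexifies, and asserts that H4 survives. When it does, H7 gives H4\* with $c=1+|\dot{\bar x}|$. In Example 2 it does not, since the retained controls satisfy $|u|\le t$.

(c) *The data $f,b,U$ do not depend on $t$.* Put $R=\min\{\epsilon,\delta/(2K_b\sqrt k)\}$. Cover $\bar x([0,T])$ by finitely many balls $\bar x(\tau)+RB$, where the times $\tau$ avoid the exceptional null sets. For each $\tau$, choose $2k$ points $u\in U$ at which $b(\bar x(\tau),u)$ equals $\pm\delta$ times the coordinate vectors. For $x$ in the corresponding ball, the convex hull of the values $b(x,u)$ contains $\delta(2\sqrt k)^{-1}B$, and the values $f(x,u)$ are uniformly bounded. So H7 gives H4\* with $c$ constant.

As in DVZ, inequality constraints are handled by slack variables. Let $(Q)$ be $(P)$ with the further constraint $g(t,x(t),u(t))\le0$ a.e., where $g$ takes values in $\mathbb R^l$.

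**Corollary 3.2.** *Let $(\bar x,\bar u)$ be a minimizer for $(Q)$. Assume H1–H3 and H5–H7 with $(b,g)$ in place of $b$. Assume also that, for some $\delta>0$, some $c\in L^1$ and almost every $t$,*

$$\delta B\subset\{(b,g)(t,\bar x(t),u)+(0,v):\ u\in U(t),\ v\ge0,\ |f(t,\bar x(t),u)|\le c(t)\}.$$

*Then the conclusions of Theorem 3.1 hold with $H+r\cdot g$ in place of $H$, for some $r\in L^1$ satisfying $r(t)\le0$ and $r(t)\cdot g(t,\bar x(t),\bar u(t))=0$ a.e.*

*Proof.* Apply Theorem 3.1 with the control $(u,v)\in U(t)\times\mathbb R^l_+$ and the constraint $(b,g+v)=0$. The Hamiltonian is $H+r\cdot g+r\cdot v$. Maximization in $u$ gives (iii). The maximum in $v$ is attained at $v=-g(t,\bar x(t),\bar u(t))$, which gives the conditions on $r$. ∎

## 4. Proof of Theorem 3.1

**Step 1 (A finite family of controls).** Reduce $\epsilon$ and $\delta$ so that $\delta\le1$ and $h$ is Lipschitz on a neighbourhood of $\{\pi x:\|x-\bar x\|_\infty\le\epsilon\}$.

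We may assume that $K_f$, $c$ and $|\dot{\bar x}|$ are at most $1$. Indeed, put $\kappa=1+K_f+c+|\dot{\bar x}|$ and take $s(t)=\int_0^t\kappa$ as the new time. This change is absolutely continuous in both directions, replaces $f$ by $f/\kappa$, and preserves the hypotheses. Multipliers $(p,q,\lambda)$ for the new problem give multipliers $(p\circ s,\ \kappa\,(q\circ s),\ \lambda)$ for the old one.

Put $F=(f,b)$, which is Lipschitz in $x$ with constant $K:=1+K_b$, and define

$$\bar F(t):=F(t,\bar x(t),\bar u(t))=(\dot{\bar x}(t),0),\qquad W(t):=F(t,\bar x(t),U(t))\cap2B .$$

By H4\*, for almost every $t$,

$$\text{every } y\in\delta B \text{ is the second component of a point }(v,y)\in W(t).\tag{4.1}$$

If $x(\cdot)$ is continuous and $\|x-\bar x\|_\infty<\epsilon$, then $F(t,x(t),u)$ is $\mathcal L\times\mathcal B$ measurable on the graph of $U$, after a null set of times is discarded. This follows by approximating $x$ with step functions, and it justifies both of our uses of Lemma 2.1.

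Fix $\sigma$ with $0<\sigma<\min\{\epsilon/2,\ \delta/(6K)\}$. Write $2B\subset\mathbb R^{n+k}$ as a union of closed sets $D_1,\dots,D_N$ of diameter at most $\sigma$. By Lemma 2.1 there are control functions $u_1,\dots,u_N$ such that $F(t,\bar x(t),u_i(t))\in D_i$ when $D_i$ meets $W(t)$, and $u_i(t)=\bar u(t)$ otherwise. Set $u_0=\bar u$ and $F_i(t,x)=F(t,x,u_i(t))$. For almost every $t$,

$$|F_i(t,\bar x(t))|\le2\quad(0\le i\le N),\qquad W(t)\subset\bigcup_{i=0}^N\big(F_i(t,\bar x(t))+\sigma B\big).\tag{4.2}$$

**Step 2 (Penalization).** Let $\rho$ be a smooth probability density supported in $B\subset\mathbb R^n$. For integers $j>1/\sigma$ define

$$F_i^j(t,x):=\int F_i(t,x-y/j)\,\rho(y)\,dy .$$

On a neighbourhood of $\bar x(t)+\frac\epsilon2B$, this function is smooth in $x$, with $|D_xF_i^j|\le K$ and $|F_i^j-F_i|\le K/j$.

Let $\Delta$ be the unit simplex in $\mathbb R^{N+1}$, with vertices $e_0,\dots,e_N$. For $\alpha\in\Delta$ put

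$$G(t,x,\alpha)=\sum_{i=0}^N\alpha_iF_i(t,x),\qquad G^j(t,x,\alpha)=\sum_{i=0}^N\alpha_iF_i^j(t,x),\qquad\theta(\alpha)=1-\alpha_0 .$$

Let $X$ be the set of pairs $(x,\alpha)$ such that $x\in W^{1,2}$, $\|x-\bar x\|_\infty\le\epsilon/2$, $\pi x\in C$, and $\alpha:[0,T]\to\Delta$ is measurable. We minimize over $X$ the functional

$$J^j(x,\alpha)=h(\pi x)+\int_0^T\Big\{\frac j2\big|(\dot x,0)-G^j(t,x,\alpha)\big|^2+|x-\bar x|^2+\theta(\alpha)^2\Big\}\,dt .$$

On $X$, both $h(\pi x)$ and $G^j$ are bounded, uniformly in $j$. An upper bound on $J^j$ therefore bounds $\dot x$ in $L^2$. So a minimizing sequence has a subsequence along which $x$ converges uniformly and $(\dot x,\alpha)$ converges weakly in $L^2$, with limit in $X$. Since $G^j$ is Lipschitz in $x$ and linear in $\alpha$, the residual $(\dot x,0)-G^j$ converges weakly to the residual of the limit. By weak lower semicontinuity of the norm, $J^j$ has a minimizer $(x^j,\alpha^j)$. Comparison with $(\bar x,e_0)$ gives

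$$J^j(x^j,\alpha^j)\le h(\pi\bar x)+\frac{TK^2}{2j}.\tag{4.3}$$

Now let $j\to\infty$. By (4.3), the residuals tend to $0$ in $L^2$. The same compactness argument gives a subsequence of $(x^j,\alpha^j)$ whose limit $(x,\alpha)\in X$ satisfies

$$(\dot x,0)=G(t,x,\alpha)\quad\text{a.e.}$$

By H7 and Lemma 2.1, there is a control function $u$ with $(\dot x,0)=F(t,x,u)$ a.e. Thus $(x,u)$ is feasible for $(P)$, and $h(\pi x)\ge h(\pi\bar x)$. Along the subsequence, (4.3) then yields

$$\limsup_j\int_0^T\big\{|x^j-\bar x|^2+\theta(\alpha^j)^2\big\}\,dt\le h(\pi\bar x)-h(\pi x)\le0 .$$

In particular $x=\bar x$. We can therefore fix $j>1/\sigma$ such that

$$\|x^j-\bar x\|_\infty\le\sigma,\qquad\|\theta(\alpha^j)\|_{L^2}\le\sigma.\tag{4.4}$$

**Step 3 (The Euler equations and the bound for $q$).** Write $x,\alpha,\theta$ for $x^j,\alpha^j,\theta(\alpha^j)$, and define

$$\gamma(t)=G^j(t,x(t),\alpha(t)),\qquad A(t)=D_xG^j(t,x(t),\alpha(t)),$$

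$$P=(p,q):=j\big((\dot x,0)-\gamma\big).$$

The vector $F_i^j(t,x(t))$ is within $2K\sigma\le1$ of $F_i(t,\bar x(t))$, so its norm is at most $3$. Consequently

$$|\gamma|\le3,\qquad|\gamma-\bar F|\le2K\sigma+6\theta,\qquad|A-D_xF_0^j(t,x(t))|\le2K\theta.\tag{4.5}$$

*Variation of $x$.* The constraint $\|x-\bar x\|_\infty\le\epsilon/2$ is inactive, by (4.4). The derivative of the integral term of $J^j$ in a Lipschitz direction $\phi$ is

$$\int_0^T\big\{p\cdot\dot\phi+\big(2(x-\bar x)-A^{\mathsf T}P\big)\cdot\phi\big\}\,dt .$$

This vanishes whenever $\pi\phi=0$. By the du Bois-Reymond lemma, $p$ has an absolutely continuous representative, and

$$-\dot p=A^{\mathsf T}P-2(x-\bar x)\quad\text{a.e.}\tag{4.6}$$

For general $\phi$, the derivative is therefore $p(T)\cdot\phi(T)-p(0)\cdot\phi(0)$. Restrict attention to affine $\phi$. By dominated convergence, the integral term at $x+\phi$ is then a $C^1$ function of $\pi\phi\in\mathbb R^{2n}$ near $0$. Lemma 2.2(a) gives

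$$(p(0),-p(T))\in\partial h(\pi x)+N_C(\pi x).\tag{4.7}$$

*Variation of $\alpha$.* For a measurable set $E$, replace $\alpha$ by $\alpha+s1_E(e_i-\alpha)$, where $0\le s\le1$. The right derivative of $J^j$ at $s=0$ is nonnegative. As $E$ is arbitrary,

$$P\cdot\big(F_i^j(t,x(t))-\gamma\big)\le2\theta\,\big(\theta(e_i)-\theta\big)\le2\theta\quad\text{a.e.}$$

By (4.2), each point of $W(t)$ is within $3K\sigma$ of some $F_i^j(t,x(t))$. Hence, for almost every $t$,

$$P\cdot(z-\gamma)\le2\theta+3K\sigma|P|\qquad\text{for all }z\in W(t).\tag{4.8}$$

*The bound for $q$.* At a time when $q\ne0$, use (4.1) to choose $z=(v,\delta q/|q|)\in W(t)$. By the definition of $P$, the second component of $\gamma$ is $-q/j$. Since $|v|\le2$ and $|\gamma|\le3$,

$$P\cdot(z-\gamma)\ \ge\ -5|p|+\delta|q|+|q|^2/j\ \ge\ \delta|q|-5|p| .$$

The right side of (4.8) is at most $2+\frac\delta2(|p|+|q|)$. Therefore

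$$|q|\le\frac{11}{\delta}\,(1+|p|)\quad\text{a.e.}\tag{4.9}$$

**Step 4 (Passage to the limit).** Carry out the construction for a sequence $\sigma\downarrow0$, marking the resulting objects with the subscript $\sigma$. Normalize the pair $(p,q)$ of Step 3 by setting

$$\lambda_\sigma=(1+\|p\|_\infty)^{-1},\qquad(p_\sigma,q_\sigma)=\lambda_\sigma(p,q).$$

Then $\lambda_\sigma+\|p_\sigma\|_\infty=1$. By (4.9) and (4.6), $q_\sigma$ and $\dot p_\sigma$ are bounded in $L^\infty$, uniformly in $\sigma$. Along a subsequence, with $p$ and $q$ now denoting the limits,

$$\lambda_\sigma\to\lambda,\qquad p_\sigma\to p\ \text{ uniformly},\qquad(\dot p_\sigma,q_\sigma)\rightharpoonup(\dot p,q)\ \text{ in }L^2 .$$

By (4.4), $x_\sigma\to\bar x$ uniformly, and we may also arrange that $\theta_\sigma\to0$ a.e. Condition (i) is immediate. Condition (iv) follows from (4.7), multiplied by $\lambda_\sigma$, and Lemma 2.2(b).

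Fix $t$ outside the exceptional null sets, and let $(\xi,\eta)$ be a cluster point of $(\dot p_\sigma(t),q_\sigma(t))$. By (4.5), $\gamma_\sigma(t)\to\bar F(t)$. Multiplying (4.8) by $\lambda_\sigma$ and taking the limit gives

$$(p(t),\eta)\cdot(z-\bar F(t))\le0\qquad\text{for all }z\in W(t).\tag{4.10}$$

Next, write $F_0^j=(f_0^j,b_0^j)$, where $j=j_\sigma$, and put

$$\varphi=p(t)\cdot f(t,\cdot,\bar u(t)),\qquad M=D_xb(t,\bar x(t),\bar u(t)).$$

By H3, $D_xb_0^j(t,x_\sigma(t))\to M$. For $d\in\mathbb R^n$, the number $p(t)\cdot D_xf_0^j(t,x_\sigma(t))d$ is the limit, as $s\downarrow0$, of averages of the quotients $(\varphi(y+sd)-\varphi(y))/s$ over points $y\in\bar x(t)+2\sigma B$. Its upper limit as $\sigma\downarrow0$ is therefore at most $\varphi^\circ(\bar x(t);d)$. Equation (4.6), multiplied by $\lambda_\sigma$, and the last estimate in (4.5) now give

$$-\xi\cdot d\le\varphi^\circ(\bar x(t);d)+\eta\cdot Md\qquad\text{for all }d\in\mathbb R^n.\tag{4.11}$$

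The pairs $(\xi,\eta)$ satisfying (4.10) and (4.11) form a closed convex set. By Lemma 2.3, both conditions hold with $(\xi,\eta)=(\dot p(t),q(t))$, for almost every $t$.

For this choice, the right side of (4.11) is the generalized directional derivative of $H(t,\cdot,p(t),q(t),\bar u(t))$ at $\bar x(t)$, because $b$ is $C^1$ in $x$. Lemma 2.2(c) gives (ii).

Finally, $|\bar F(t)|\le1$. So (4.10) says that $\bar F(t)$ is a local maximizer of the linear function $z\mapsto(p(t),q(t))\cdot z$ over the convex set $F(t,\bar x(t),U(t))$. It is then a global maximizer, which is (iii). ∎

## References

Balakrishnan, A. V. (1968) On a new computing technique in optimal control. *SIAM J. Control*, **6**, 149–173.

Berkovitz, L. D. (1976) A penalty function proof of the maximum principle. *Appl. Math. Optim.*, **2**, 291–303.

Castaing, C. & Valadier, M. (1977) *Convex Analysis and Measurable Multifunctions*. Lecture Notes in Mathematics 580. Berlin: Springer.

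Clarke, F. H. (1983) *Optimization and Nonsmooth Analysis*. New York: Wiley.

Clarke, F. H. (2005) Necessary conditions in dynamic optimization. *Mem. Amer. Math. Soc.*, **173**, no. 816.

Clarke, F. H. & de Pinho, M. d. R. (2010) Optimal control problems with mixed constraints. *SIAM J. Control Optim.*, **48**, 4500–4524.

Clarke, F. H., Ledyaev, Yu. S. & de Pinho, M. d. R. (2011) An extension of the Schwarzkopf multiplier rule in optimal control. *SIAM J. Control Optim.*, **49**, 599–610.

de Pinho, M. d. R., Ferreira, M. M. A. & Smirnov, G. (2024) Optimal control problem with regular mixed constraints via penalty functions. *J. Optim. Theory Appl.*

de Pinho, M. d. R. & Vinter, R. B. (1995) An Euler–Lagrange inclusion for optimal control problems. *IEEE Trans. Automat. Control*, **40**, 1191–1198.

de Pinho, M. d. R., Vinter, R. B. & Zheng, H. (2001) A maximum principle for optimal control problems with mixed constraints. *IMA J. Math. Control Inform.*, **18**, 189–205.

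Devdariani, E. N. & Ledyaev, Yu. S. (1999) Maximum principle for implicit control systems. *Appl. Math. Optim.*, **40**, 79–103.

Li, A. & Ye, J. J. (2017) Necessary optimality conditions for implicit control systems with applications to control of differential algebraic equations. arXiv:1709.01392.

McShane, E. J. (1973) The Lagrange multiplier rule. *Amer. Math. Monthly*, **80**, 922–925.

Moreira, R. B. & de Oliveira, V. A. (2026) A new constraint qualification for mixed constrained optimal control. arXiv:2605.16021.

Schwarzkopf, A. B. (1976) Optimal controls with equality state constraints. *J. Optim. Theory Appl.*, **19**, 455–468.

Vinter, R. B. (2000) *Optimal Control*. Boston: Birkhäuser.

Warga, J. (1975) Necessary conditions without differentiability assumptions in optimal control. *J. Differential Equations*, **18**, 41–62.
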